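# Latent Factors Can Hide Correlation Regimes from Dynamic Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian models for time-varying correlation often combine asset-specific shrinkage priors on market exposures with factor stochastic volatility in the errors. We show that this combination can make the exact posterior inconsistent in large cross-sections. We study a Gaussian market with $N$ assets in which all betas shift from $b$ to $b+\delta$ for $\ell$ days, once in every $G$ days. Under growth conditions, including many episodes and $N,\ell\ll G$, and for almost all episode dates, there is a critical duration of order
$$\ell_*=3N\log(G/N)/\log N .$$
Below $\ell_*$ by any fixed factor, a latent factor absorbs the episodes. On almost all episode dates and assets, the posterior covariance then converges to $I+bb^\top+\delta\delta^\top$ instead of $I+(b+\delta)(b+\delta)^\top$. It can therefore report rising correlation when correlation vanishes. When $\ell/\ell_*\to\infty$, the posterior is consistent in the same sense. When $\log G/\log N\to\infty$ and there are at least $N^3$ episodes, the transition occurs exactly at $\ell_*$. Adding one dynamic shrinkage process per latent factor restores consistency at every duration allowed by the growth conditions.

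## 1 Introduction

Dynamic shrinkage processes (DSPs) keep a coefficient nearly constant while allowing occasional jumps [13]. Multivariate factor stochastic volatility (MFSV) describes a changing residual covariance through a few latent factors [12]. Coulson, Matteson and Wells [7] combine the two in a model called DSP-MFSV-CAPM and use it to monitor equity correlations during market stress. They note that the two components compete to explain comovement. They regard computation as the main obstacle to larger cross-sections.

Existing theory does not say which component wins. The contraction theorem in [7] fixes the number of assets and works conditionally on the latent paths. Hardcastle, Roy and Samartsidis [9] obtain rates for smoothly varying loadings, also in fixed dimension. Results on shrinkage of differences concern a single signal [1], or shrinkage weights and posterior propriety [14].

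We determine the outcome for recurrent market-wide episodes. Suppose that one episode occurs every $G$ days. To follow it, each asset's DSP pays about $\log G$ in log marginal likelihood to locate the episode, and $\frac12\log G$ to return to its old level. This price is paid $N$ times. A latent factor can instead imitate the market return during the episode, at a price of $\frac12\log N$ per day for the whole panel. The prices agree near $\ell_*$. The cheaper explanation can give the wrong correlations, because the model treats its latent factors as independent of the market.

Related mechanisms are known. A break in latent loadings can be represented by extra factors [3, 9], although that representation can preserve the covariance matrix. Correlated errors can damage regression estimates [8, 11]. Prior penalties that grow with dimension can overwhelm real structure [6], and unstructured covariance posteriors can fail when the dimension is comparable to the sample size [17]. Here the dimension may be smaller than any power of the sample size. We know of no earlier result giving a critical duration or an incorrect posterior limit for dynamic shrinkage factor models.

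We prove three results under the design and growth conditions of Section 2.3. First, we identify the incorrect limit for short episodes, under the full hierarchical prior and with all latent paths unknown. Second, we prove recovery for long episodes, with a matching constant in a subpolynomial range of $N$. Third, we show that a small change to the model removes the failure. The change uses the factor structure for coefficients proposed in [4, 5]; its consistency here is our contribution.

Section 2 gives the model and the design. Section 3 defines convergence and relates it to the determinant score. Section 4 states the results, and Section 5 concludes. The supplement contains the proofs.

## 2 Model for returns

### Terminology and notation

There are $N$ assets and $T$ dates. The vector of excess returns is $\boldsymbol r_t$, and the market excess return is $x_t$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A subscript $S$ restricts a vector, or both indices of a matrix, to the assets in $S$. Throughout,
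$$L=\log T,\qquad \varepsilon=1/L .$$
Limits are taken as $T\to\infty$, and inequalities are asserted for large $T$. The positive constants $c,C$ do not depend on $T$.

### 2.1 Observation equation

The number $r\ge1$ of latent factors is fixed. Given the states,
$$\boldsymbol r_t=\alpha_t+\beta_tx_t+e_t,\qquad e_t=\Lambda f_t+\bar e_t,$$
where $x_t\sim N(0,v_t)$, $f_{i,t}\sim N(0,e^{\tilde h_{i,t}})$ and $\bar e_{a,t}\sim N(0,\sigma_{a,t}^2)$ are all independent. The error and return covariances are
$$\Omega_t=\Lambda\,\mathrm{diag}(e^{\tilde h_{i,t}})\Lambda^\top+\mathrm{diag}(\sigma^2_{a,t}),\qquad \Sigma_t=v_t\beta_t\beta_t^\top+\Omega_t .$$
Let $R_t$ be the correlation matrix of $\Sigma_t$.

### 2.2 Prior specification

We use the prior $\Pi$ of [7]. Each path $\alpha_a$ or $\beta_a$ has conditionally independent increments $\omega_t\sim N(0,e^{h_t})$, $t\ge2$, with its own log-variance process
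$$h_t=\mu+X_t,\qquad X_1=0,\qquad X_t=\phi X_{t-1}+\eta_t,\qquad \tfrac{\phi+1}2\sim\mathrm{Beta}(10,2).$$
The $\eta_t$ are independent with density $(2\pi)^{-1}\mathrm{sech}(\eta/2)$. The levels are $\mu_{\alpha_a}=\log(\tau_{a,0}^2\tau_{\alpha_a}^2)$ and $\mu_{\beta_a}=\log(\tau_{a,0}^2\tau_{\beta_a}^2)$, where $\tau_{a,0}\sim C^+(0,T^{-1/2})$ and $\tau_{\alpha_a},\tau_{\beta_a}\sim C^+(0,1)$. The initial pair $(\alpha_{a,1},\beta_{a,1})$ is independent of the increments and has a fixed density bounded below on compact sets. Different assets have independent copies of this prior.

The processes $\log v_t$, $\log\sigma_{a,t}^2$ and $\tilde h_{i,t}$ are independent stationary Gaussian AR(1) processes. The first two have normal priors on their levels, and $\tilde h_i$ is centered. Each persistence $\psi$ has $(\psi+1)/2\sim\mathrm{Beta}(10,3)$. Each innovation standard deviation, or its square, is $\mathrm{Ga}(\frac12,\frac12)$. The rows of $\Lambda$ are independent with a fixed normal–gamma density, which is bounded below on compact sets.

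### 2.3 Data-generating design

Let $T=kG$, and divide the sample into $k$ periods of length $G$. A *schedule* is a choice of one date $s_j$ in the middle third of each period. The episodes are $\mathcal E_j=\{s_j+1,\dots,s_j+\ell\}$, and $\mathcal E$ is their union. Under the true law $P_0$,
$$\boldsymbol r_t=\beta_t^0x_t+\xi_t,\qquad \beta^0_t=b+\delta\,\mathbf 1\{t\in\mathcal E\},$$
where all $x_t$ and $\xi_{a,t}$ are independent standard normal. We assume the following throughout, for fixed $B_0,c_0>0$.

* **(A1)** $|b_a|\le B_0$ and $B_0^{-1}\le|\delta_a|\le B_0$ for every asset.
* **(A2)** $\min(N,\ell)/L^p\to\infty$ for every $p$, and $\max(N,\ell)\le GT^{-c_0}$.
* **(A3)** $k\ell/(NL)\to\infty$.

This is an easy estimation problem. Rolling least squares with window $\sqrt\ell$ recovers each beta on almost all episode dates.

### 2.4 Limitations

The results are asymptotic and require many episodes. They make no numerical claim about a single crisis or a 30-stock portfolio. The true errors contain no common factor, so the model has a spare one. Finally, we study the exact posterior. The sampler described in [7] updates the coefficients using only the diagonal of $\Omega_t$, and we make no claim about its output.

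## 3 Summary of correlation matrices

Three covariance matrices appear as limits:
$$\Sigma^{\rm calm}=I+bb^\top,\qquad \Sigma^{\rm true}=I+(b+\delta)(b+\delta)^\top,\qquad \Sigma^{\dagger}=I+bb^\top+\delta\delta^\top .$$

A statement holds *a posteriori* if its posterior probability tends to one in $P_0$-probability. Let $\Sigma^*$ be one of the three matrices and $\mathcal D$ a set of dates. The posterior *converges to $\Sigma^*$ on $\mathcal D$* if, for every $\zeta>0$, the following holds a posteriori. On at least $(1-\zeta)|\mathcal D|$ dates $t\in\mathcal D$, there is a set $S$ of at least $(1-\zeta)N$ assets such that
$$|\sigma_{a,t}^2-1|\le\zeta,\qquad |(\Sigma_t-\Sigma^*)_{aa'}|\le\zeta\qquad(a,a'\in S).\tag{1}$$

This controls the correlations within $S$. It also controls the determinant score of [7], defined by $\mathrm{score}(R)=1-\det(R)^{1/m}$ for an $m\times m$ correlation matrix. Indeed, $\Sigma_t$ is diagonal plus a positive semidefinite matrix of rank at most $r+1$. So (1) gives $\log\det\Sigma_{t,S}=\sum_{a\in S}\log\sigma_{a,t}^2+O(\log N)$, and hence
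$$\mathrm{score}(R_{t,S})=\bar s(\Sigma^*)+O(\zeta)+o(1),\qquad \bar s(\Sigma^*)=1-\Big(\prod_a\Sigma^*_{aa}\Big)^{-1/N}.\tag{2}$$
The score of $\Sigma^*$ itself is $\bar s(\Sigma^*)+o(1)$. For the whole portfolio we obtain a one-sided bound. Since $\det R_t\le\det R_{t,S}$,
$$\mathrm{score}(R_t)\ge\bar s(\Sigma^*)-O(\zeta)-o(1).\tag{3}$$

## 4 Posterior contraction and its failure

Let $\vartheta$ collect $\alpha,\beta,\Lambda$, their scales, the error volatilities and their hyperparameters. The posteriors of $\vartheta$ and $v$ are independent. Define $P_\vartheta$ by drawing the $x_t$ as independent $N(0,1)$ variables and then drawing returns from Section 2.1. The posterior of $\vartheta$ has density $Z^{-1}dP_\vartheta/dP_0$ with respect to $\Pi$, where $Z=\int (dP_\vartheta/dP_0)\,d\Pi$.

A *budget* is a deterministic sequence $\Delta\ge N$ with $P_0(Z\ge e^{-\Delta})\to1$.

**Proposition 1.** *The following are budgets.*

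*(a) $\Delta_0=CNkL$.*

*(b) $\Delta_1=k\ell\log|\delta|+o(k\ell)$.*

*(c) $\Delta_2=(\frac32+o(1))Nk\log G$, provided that $\ell=O(\ell_*)$, $\log G/\log N\to\infty$ and $k\ge N^3$.*

In (a) and (c), the betas follow the episodes. In (b), the betas stay constant and one latent factor switches on and off.

Put $d_t=\beta_t-\beta_t^0$. Call date $t$ *bad* if $\|d_td_t^\top+\Omega_t\|>\varepsilon^2N$.

**Proposition 2.** *For any budget $\Delta$, a posteriori there are at most $10\Delta/\log N$ bad dates and at most $2\Delta$ dates with $|\alpha_t|>10\sqrt N$.*

The proof uses only the concentration of $|\xi_t|^2$. Next, let $\chi(q)=(e^{-q/2}-e^{-1/2})^2$, which is small only when $q$ is near one.

**Proposition 3.** *Let $\mathcal D$ be $\mathcal E$ or its complement. For every $\zeta>0$, a posteriori*
$$\sum_{t\in\mathcal D}\sum_a\chi(\sigma_{a,t}^2)\le\zeta N|\mathcal D|,\qquad \sum_{t\in\mathcal D}\chi(v_t)\le\zeta|\mathcal D| .$$

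Thus the idiosyncratic and market variances are recovered at every duration. It remains to compare the two explanations of an episode.

An asset *moves* on an interval if its $\alpha$ or its $\beta$ has oscillation greater than $\varepsilon$ there. Let $U_j$ consist of $\mathcal E_j$ and the preceding $\lceil\ell L^3\rceil$ dates. Let $n_j$ be the number of assets that move on $U_j$, and let $S_j$ be the set of the other assets. Define
$$H=\frac{G}{\ell L^{15}},\qquad \lambda=\tfrac32\log H .$$

**Proposition 4.** *A proportion at least $1-1/T$ of the schedules, called typical, has the following property. Let $\mathcal T_j$ be events determined by the data in $\mathcal E_j$, with $P_0(\bigcap_j\mathcal T_j)\to1$, and put $K_j=-\log P_\vartheta(\mathcal T_j)$. For any budget $\Delta=O(k\ell L)$, a posteriori*
$$\sum_j(\lambda n_j+K_j)\le\Delta+o(k\ell).$$

So each asset that moves is charged $\lambda$. The next result gives the charge when assets do not move.

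Call episode $j$ *anchored* if $U_j\setminus\mathcal E_j$ contains a date that is not bad and has $|\alpha_t|\le10\sqrt N$. Call it *$\zeta$-irregular* if $\|(\Omega_t-\delta\delta^\top)_{S_j}\|>\zeta N$ on more than $\zeta\ell$ of its dates. Let $B_j$ be its number of bad dates.

**Proposition 5.** *Suppose $\ell=O(\ell_*)$. The events $\mathcal T_j$ can be chosen so that $K_j\ge\frac15B_j\log N$ always, and so that the following holds for fixed $\kappa,\zeta\in(0,1)$. If episode $j$ is anchored and $n_j\le(1-\kappa)N$, then, uniformly in $j$ and $\vartheta$,*
$$K_j\ge\ell\log|\delta|-o(\ell+\lambda n_j)+c_\zeta\,\ell\,\mathbf 1\{j\text{ is }\zeta\text{-irregular}\},\qquad c_\zeta>0 .$$

This matches Proposition 1(b) to within $o(1)$ per date. That precision is what identifies the incorrect limit.

**Theorem 6.** *Assume (A1)–(A3), fix $\rho\in(0,1)$, and take any sequence of typical schedules. Let $\ell_*=3N\log(G/N)/\log N$. The posterior converges to $\Sigma^{\rm calm}$ on the complement of $\mathcal E$. On $\mathcal E$:*

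1. *If $\ell\le(1-\rho)\ell_*$, it converges to $\Sigma^\dagger$. Moreover, $\sum_jn_j=o(Nk)$ a posteriori.*
2. *If $\ell/\ell_*\to\infty$, it converges to $\Sigma^{\rm true}$.*
3. *If $\log G/\log N\to\infty$ and $k\ge N^3$, it converges to $\Sigma^{\rm true}$ whenever $\ell\ge(1+\rho)\ell_*$.*

When $N$ is a power of $T$, the critical duration is of order $N$. Adding assets therefore lengthens the episodes that the model misses.

The limit $\Sigma^\dagger$ omits the cross term $b\delta^\top+\delta b^\top$, so it is the same for $\delta$ and $-\delta$. If every beta rises by 20%, the posterior reports one eleventh of the rise in covariance. The table gives the limiting pairwise correlation in case 1 when $b_a=1$. It is also the limiting score in (2).

| Episode beta | Calm dates | Episodes, true | Episodes, posterior |
|---|---|---|---|
| 2 | 1/2 | 4/5 | 2/3 |
| 0 | 1/2 | 0 | 2/3 |

In the last row, (3) shows that the score of the whole portfolio is asymptotically at least $2/3$ on almost all episode dates, although the assets are then independent.

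Part 1 is not special to the DSP. Its proof needs only that the coefficient paths are independent and identically distributed across assets, with conditionally independent centered Gaussian increments, and that bounded constant paths have $T^{-5}$-neighborhoods of mass at least $T^{-C}$. In particular, it covers the static horseshoe.

The missing cross term suggests a remedy. In the *linked model*, the latent factors may themselves load on the market:
$$\boldsymbol r_t=\alpha_t+(\beta_t+\Lambda\gamma_t)x_t+e_t,\qquad \Sigma_t=v_t(\beta_t+\Lambda\gamma_t)(\beta_t+\Lambda\gamma_t)^\top+\Omega_t .$$
The $r$ coordinates of $\gamma_t$ have independent DSP priors, each distributed as one $\beta_a$.

**Theorem 7.** *Under (A1)–(A3), for every sequence of schedules, the posterior of the linked model converges to $\Sigma^{\rm true}$ on $\mathcal E$ and to $\Sigma^{\rm calm}$ on its complement.*

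## 5 Conclusion

In our design, the obstacle to large cross-sections is statistical as well as computational. Independent shrinkage priors charge every asset for a common event, and a latent factor offers a cheaper explanation with the wrong correlations. We found the order of the duration at which this preference reverses, and its constant under the conditions of Theorem 6(3). Linking the latent factors to the market removes the failure. The exact constant for polynomially large $N$ and the behavior after a single break remain open.

# Supplementary Material

## A Proofs

### A.1 Definitions and auxiliary results

We regard $\xi_t=\boldsymbol r_t-\beta_t^0x_t$ as a function of the data. Under $P_\vartheta$, dates are independent and
$$\xi_t=\alpha_t+d_tx_t+e_t\sim N(\alpha_t,\ d_td_t^\top+\Omega_t).\tag{4}$$

Besides standard tail inequalities, we use four facts.

* *Šidák's inequality* [18]. A centered Gaussian vector satisfies $P(|Y_i|\le c_i\ \forall i)\ge\prod_iP(|Y_i|\le c_i)$.
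* *Gaussian shifts.* If $Y\sim N(0,V)$ and $A$ is symmetric, then $P(Y\in m+A)\ge e^{-m^\top V^{-1}m/2}P(Y\in A)$.
* *Harris's inequality* [10]. Decreasing events of independent real variables are positively correlated.
* *Sign patterns* [19, 15]. For $m\ge p$, a list of $m$ quadratic polynomials in $p$ variables has at most $(Cm/p)^p$ sign patterns in $\{-1,0,1\}^m$.

The first lemma is the usual change-of-measure argument for posteriors; see [2].

**Lemma A.1.** *Let $\Delta$ be a budget and $P_0(\mathcal T)\to1$. If $\int e^{F(\vartheta)}P_\vartheta(\mathcal T)\,d\Pi\le1$, then $F\le\Delta+L\le2\Delta$ a posteriori.*

*Proof.* For $A=\{F>\Delta+L\}$,
$$E_0\big[\mathbf 1_{\mathcal T}\mathbf 1\{Z\ge e^{-\Delta}\}\Pi(A\mid\text{data})\big]\le e^\Delta\int_AP_\vartheta(\mathcal T)\,d\Pi\le1/T.\qquad\square$$

Let $\mathcal N_t=\{\,\big||\xi_t|^2-N\big|\le L\sqrt N\,\}$. The chi-squared tail bound gives $P_0(\bigcap_t\mathcal N_t)\to1$.

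**Lemma A.2.** *Let $\xi_t\sim N(m,\Gamma)$. If $\|\Gamma\|>\varepsilon^2N$, then $P(\mathcal N_t)\le N^{-1/5}$. If $|m|>10\sqrt N$, then $P(\mathcal N_t)\le e^{-1}$.*

*Proof.* Condition on all principal coordinates except the first. Its square must lie in an interval of length $2L\sqrt N$, so it must lie in a set of measure at most $CL^{1/2}N^{1/4}$. Its density is at most $L/\sqrt N$. This proves the first bound.

For the second, the coordinate along $m$ must lie in $[-\sqrt{2N},\sqrt{2N}]$. At distance at least $8\sqrt N$ from its mean, any normal density is at most $(8\sqrt{2\pi eN})^{-1}$. $\square$

For $\iota\in\{-1,0,1\}$, define the bounded Lipschitz function
$$g_\iota(z)=\cos(\sqrt2z)-2e^{-1/2}\cos z+e^{-1}+3\iota\,(2\Phi(z)-1).$$

**Lemma A.3.** *Each $g_\iota$ has mean zero under $N(0,1)$. If $Y\sim N(m,q)$ and $\iota=\mathrm{sign}(m')$, then*
$$Eg_\iota(Y)\ge\chi(q)-C\min(|m-m'|,1).$$

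*Proof.* The first claim follows from the normal characteristic function. Suppose $m=m'$. The first three terms have mean at least
$$\chi(q)-e^{-q}(1-\cos\sqrt2m)\ge\chi(q)-2e^{-q}\min(|m|,1).$$
The last term has mean $3\{2\Phi(|m|/\sqrt{1+q})-1\}\ge2e^{-q}\min(|m|,1)$. The general case follows because $g_\iota$ is bounded and Lipschitz. $\square$

The next lemma controls coefficient movements at a scale $w\ge1$. Date $t$ is *loud* for asset $a$ if one of its two increments at $t$ has variance $e^{h_t}>1/(wL^4)$. Cut the time axis into blocks of $\bar w=\lceil wL^7\rceil$ dates, the last possibly shorter. Let $m_a$ count the blocks that contain a loud date for asset $a$.

For an interval $I$, let $\mathcal O(I)$ be the event that, for every asset, both least-squares coefficients of $\xi_{a,t}$ on $(1,x_t)$ over $I$ are at most $L/\sqrt{|I|}$ in absolute value. Below, $h$ denotes all the DSP log-variances.

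**Lemma A.4.**

*(a) $P_0(\mathcal O(I)\text{ for all }|I|\ge L^2)\to1$.*

*(b) Take disjoint intervals of at most $2w$ dates. Let $J'$ count the asset–interval pairs in which the asset moves but has no loud date. Then $E_\Pi[T^{2J'}\mid h]\le2$.*

*(c) Given $h$, select $J$ loud increments. Suppose each lies between two intervals $I^-,I^+$ of length $n$ whose span contains no other selected increment of the same asset. Under $\Pi(d\vartheta)P_\vartheta$, condition on $h,x,e$, the initial values and all unselected increments. Then $\mathcal O$ holds on all these intervals with probability at most $(2L^3\sqrt{w/n})^J$.*

*(d) For any budget $\Delta$, a posteriori $\sum_am_a\le7\Delta$.*

*Proof.* (a) The Gram matrix on $I$ has least eigenvalue at least $|I|/2$, except with probability $Ce^{-c|I|}$. The coefficients are then conditionally centered normal with variance at most $2/|I|$. Take a union bound.

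(b) By Lévy's maximal inequality, a pair without a loud date moves with conditional probability at most $8e^{-L^2/16}\le T^{-5}$. There are at most $T^2$ pairs, and they are conditionally independent.

(c) For a selected increment of $\alpha_a$ or $\beta_a$, take the corresponding least-squares coefficient on $I^+$ minus that on $I^-$. A selected increment outside the span changes both coefficients equally. The difference is therefore the selected increment plus a function of the conditioning variables. These differences are independent, have densities at most $L^2\sqrt{w/2\pi}$, and must lie in an interval of length $4L/\sqrt n$.

(d) Discard the first block and the last two. For each asset, keep the loud blocks of the more frequent parity; there are at least $(m_a-3)/2$. Select one loud increment in each, and use the neighboring blocks as $I^\pm$. Since $2L^3\sqrt{w/\bar w}\le e^{-1}$, parts (a) and (c) allow $F=\sum_a(m_a-3)/2$ in Lemma A.1. Hence $\sum_am_a\le4\Delta+3N$. $\square$

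### A.2 Proof of Proposition 1

**Small neighborhoods.** Integrating over $\log\tau_{a,0}^2\in[0,1]$ shows that the density of $(\mu_{\alpha_a},\mu_{\beta_a})$ is at least
$$cT^{-1/2}\exp\{-(|\mu_{\alpha_a}|+|\mu_{\beta_a}|)/2\}.\tag{5}$$

Consider a bounded step function with $m$ jumps. Take $|\phi|\le1/T$ and $\mu\in-20L+[0,1]$. Require $\eta_t\in20L+[0,1]$ at the jumps and $|\eta_t|\le4L$ elsewhere. Then $|h_t|\le3$ at the jumps and $h_t\le-16L+2$ elsewhere. Next require the initial value and every increment to be within $T^{-7}$ of its target. At a jump, these requirements have probability at least $T^{-C}$. At any other date after the first, they have probability at least $1-CT^{-2}$.

By (5), the pair $(\alpha_a,\beta_a)$ is therefore uniformly within $T^{-5}$ of a given pair of such functions with probability at least $T^{-C(m+1)}$.

A Gaussian log-volatility is uniformly within $T^{-5}$ of zero with probability at least $T^{-C}$. To see this, take its level within $T^{-6}$ of zero, $|\psi|\le\frac12$, and innovation standard deviation below $T^{-7}$. A row of $\Lambda$ is within $T^{-5}$ of a bounded target with probability at least $T^{-C}$.

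We use "near" to mean within $T^{-5}$. In each construction below, replacing near values by their targets changes the conditional means and covariances by $O(T^{-4})$ in norm. This holds on the event that all $|x_t|,|\xi_{a,t}|\le L$. The target covariances are at least $I$, and the residual sum of squares is $O(T^2L^2)$. So the log likelihood changes by $o(1)$, uniformly.

**Part (a).** Take $\beta$ near $\beta^0$, and take $\alpha$, $\Lambda$ and the error log-volatilities near zero. The prior mass is at least $T^{-CNk}$, and the log likelihood ratio is $o(1)$.

**Part (b).** Take $\beta_t$ near $b$ and the first column of $\Lambda$ near $\delta$. Take $\alpha$, the other columns and all error log-volatilities except $\tilde h_1$ near zero. This has mass at least $T^{-CN}=e^{-o(k\ell)}$. We show that the event
$$|\tilde h_{1,t}|\le\varepsilon\ \text{ on }\mathcal E,\qquad \tilde h_{1,t}\le-5L\ \text{ off }\mathcal E\tag{6}$$
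also has mass $e^{-o(k\ell)}$.

Restrict $1-\psi$ to $[T^{-2},2T^{-2}]$ and the innovation standard deviation $\tilde\sigma$ to $[\ell^{-1/3},2\ell^{-1/3}]$. This costs a factor $T^{-C}$. The process $Y=\tilde h_1$ then has $\mathrm{Var}\,Y_t\le T^2$ and $\mathrm{Var}(Y_t-Y_s)\le2\tilde\sigma^2|t-s|$.

Choose a grid of at most $Ck\ell^{2/3}$ dates, with mesh at most $\ell^{1/3}$ in each episode. Let $A$ be the symmetric event that $|Y_t|\le\varepsilon/2$ on the grid and $|Y_t-Y_s|\le\tilde\sigma L\sqrt{|t-s|}$ for all $s,t$. Šidák's inequality gives $P(A)\ge\exp(-Ck\ell^{2/3}L)$. On $A$ we have $|Y_t|\le\varepsilon$ on $\mathcal E$, and $Y_t\le1+\sqrt{D_t}$ elsewhere, where $D_t$ is the distance to $\mathcal E$.

Put $m_t=-7L\sqrt{D_t}$. Then $m+A$ is contained in (6). If $V$ is the covariance of $Y$, then
$$m^\top V^{-1}m=\tilde\sigma^{-2}\Big\{(1-\psi^2)m_1^2+\sum_{t\ge2}(m_t-\psi m_{t-1})^2\Big\}\le Ck\ell^{2/3}L^3=o(k\ell).$$
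The shift inequality proves the claim.

Let $u_0=\delta/|\delta|$ and $y_t=u_0^\top\xi_t$. Up to $o(1)$, the log likelihood ratio on this set is
$$\frac12\sum_{t\in\mathcal E}\Big\{-\log(1+e^{Y_t}|\delta|^2)-\frac{(|\delta|x_t+y_t)^2}{1+e^{Y_t}|\delta|^2}+y_t^2\Big\}.$$
Since $|Y_t|\le\varepsilon$, the law of large numbers shows that this is $-k\ell\log|\delta|+o_P(k\ell)$, uniformly. This proves (b).

**Part (c).** Keep everything except $\beta$ as in (a). We construct, for each asset, an event of mass $\exp\{-(\frac32+o(1))k\log G\}$ on which $\sum_td_{a,t}^2\le Ck$. The hypotheses give $\log\ell=o(\log G)$ and $\ell^{5/2}\le k$.

*Step 1: a peak at a prescribed date.* Fix $\phi$ with $1-\phi\in[\ell^{-4},2\ell^{-4}]$, a set of prior mass at least $T^{-C}$. Put $n=\ell^8$. For a two-sided innovation sequence, define
$$W_t=\sum_{i=0}^{n-1}\phi^i\eta_{t-i}.$$
Since $Ee^{u\eta}=\sec(\pi u)$ for $|u|<\frac12$, Chernoff's bound gives $P(W_0>\ell^{5/2}/2)\le e^{-c\ell}$. Define $z\in(0,\ell^{5/2}/2)$ by $P(W_0>z)=1/G$, and let $z_+=z+2\log G$.

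We claim that $P(W_0>z_+)\ge1/(4G)$. Write
$$W_\ell=\phi^\ell W_0+\sum_{i=0}^{\ell-1}\phi^i\eta_{\ell-i}-\sum_{i=n}^{n+\ell-1}\phi^i\eta_{\ell-i}.$$
On $\{W_0>z\}$, the first term exceeds $z-1$. The first sum is independent of $W_0$, and by the central limit theorem it exceeds $2\log G+2$ with probability at least $\frac13$. The second sum exceeds one with probability $o(1/G)$, by Chebyshev's inequality. The claim follows by stationarity.

Given $W_0>z_+$, no $W_t$ with $n\le|t|\le2n$ exceeds $z_+$, with probability at least $\frac12$. This is because those variables are independent of $W_0$. On that event, the maximizer of $W$ over $[-2n,2n]$ lies in $(-n,n)$. Stationarity gives
$$P\Big(W_0>z_+,\ W_0=\max_{|t|<n}W_t\Big)\ge\frac1{16nG}.$$
Splitting the height into unit intervals, we find $y=y(\phi)\in[z_+,\ell^{5/2}]$ with
$$P\Big(W_0\ge y,\ \max_{|t|<n}W_t\le y+1\Big)\ge\ell^{-11}G^{-1}.\tag{7}$$

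*Step 2: all $k$ peaks.* Delete the innovations at dates $s_j+1,\dots,s_j+\ell+2$, for every $j$. Form $W$ from the remaining sequence, setting missing initial terms to zero. By symmetry, this last convention at most doubles $P(W_t>z)$. Require the event in (7) around each $s_j$, and require $W_t\le z$ at distance at least $n$ from all the $s_j$.

Condition on the innovations that enter the variables $W_{s_j}$. All requirements are decreasing in the remaining innovations. The requirement around $s_j$ involves only the $j$th conditioned group, and the distant requirements involve none. Harris's inequality, followed by integration, bounds the probability below by
$$(\ell^{11}G)^{-k}(1-2/G)^T\ge(\ell^{12}G)^{-k}.$$
We may also require all $|\eta_t|\le T^2$, because the probability of failure is negligible relative to this bound. The untruncated autoregression is then within one of $W$.

*Step 3: the episodes.* Restore each deleted block as follows, with $D=2\log n$. Its first two innovations lie in $D+[0,1]$ and $-D+[0,1]$, in that order, and so do its last two. The middle $\ell-2$ innovations are bounded by $\ell$, have nonpositive partial sums, and have total in $[-1,0]$.

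This has probability at least $\ell^{-C}$. Indeed, the total lies in $[-1,0]$ with probability at least $c\ell^{-1/2}$, by symmetric unimodality and Chebyshev's inequality. Any sequence with nonpositive total has a cyclic shift with nonpositive partial sums. The bound by $\ell$ fails with probability at most $C\ell e^{-\ell/2}$.

Within a block, $|X_t|\le C\ell^{5/2}$, so the total mean reversion is $o(1)$. The block therefore changes the subsequent path by $O(1)$, and this change decays to $o(1)$ before the next block.

Take $\mu\in-y-D+[0,1]$. By (5), this costs a factor $T^{-C}e^{-Ck}$. Call $s_j+1$ and $s_j+\ell+1$ the *edges*. We have obtained $|h_t|\le C$ at the edges, $e^{h_t}\le Cn^{-2}$ at the other dates within $2n$ of an edge, and $e^{h_t}\le CG^{-2}$ elsewhere.

*Step 4: the increments.* Place checkpoints at dates $1$ and $T$, in the middle of each episode, and midway between consecutive episodes. Consecutive checkpoints $p<p'$ enclose exactly one edge $e$. For $t$ between them,
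$$d_{a,t}=d_{a,p}+\sum_{p<u\le t}\omega_u\quad(t<e),\qquad d_{a,t}=d_{a,p'}-\sum_{t<u\le p'}\omega_u\quad(t\ge e).$$
The sum of the squares of all these partial sums has expectation
$$\sum_{\text{non-edge }u}|u-e(u)|\,e^{h_u}\le Ck,$$
where $e(u)$ is the edge in the same cell as $u$. It is therefore at most $Ck$ with probability at least $\frac12$.

Condition on such non-edge increments, and on an initial value with $|d_{a,1}|\le G^{-1/2}$. Require $|d_{a,p}|\le\ell^{-1/2}$ at the $k$ episode checkpoints and $|d_{a,p}|\le G^{-1/2}$ at the other $k$. These values are a unit triangular affine function of the edge increments, so the admissible region has volume at least $(\ell G)^{-k/2}$. On that region the edge increments have sum of squares at most $Ck$, so their density is at least $e^{-Ck}$. We then have $\sum_td_{a,t}^2\le Ck$.

The total log mass per asset is at least $-\frac32k\log G-Ck\log\ell-CL$. On the product event, the log likelihood ratio is
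$$\sum_{a,t}\big(d_{a,t}x_t\xi_{a,t}-\tfrac12d_{a,t}^2x_t^2\big)+o(1).$$
Its average under the restricted prior is $O_P(Nk)$. Jensen's inequality proves (c). $\square$

### A.3 Proof of Proposition 2

Apply Lemma A.1 with $\mathcal T=\bigcap_t\mathcal N_t$. By (4) and Lemma A.2, we may take $F$ to be $\frac15\log N$ times the number of bad dates. We may also take it to be the number of dates with $|\alpha_t|>10\sqrt N$. $\square$

### A.4 Proof of Proposition 3

Take a budget with $\Delta L^{11}=o(Nk\ell)$. Both $\Delta_0$ and $\Delta_1$ qualify. Put $w=\lceil L^4\rceil$, and divide each maximal interval of $\mathcal D$ into windows with lengths in $[w,2w]$.

By Lemma A.4(d), a posteriori at most $C\Delta L^7$ asset–window pairs contain a loud date. By Lemmas A.4(b) and A.1, at most $3\Delta$ other pairs move. Hence the pairs that move cover at most $C\Delta L^{11}=o(N|\mathcal D|)$ entries $(a,t)$. We restrict attention to such $\vartheta$.

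Consider sign arrays $(\iota_{a,t})$ that, on each window, are the signs of a matrix of rank at most $r+2$. On one window, the entries of such a matrix are quadratic polynomials in at most $CN$ variables. There are therefore at most $\exp(CN|\mathcal D|/L^3)$ arrays.

Let $\mathcal T$ be the event that $\sum_{t\in\mathcal D}|x_t|\le|\mathcal D|$ and
$$\sum_{t\in\mathcal D}\sum_ag_{\iota_{a,t}}(\xi_{a,t})\le\varepsilon N|\mathcal D|\quad\text{for every such array}.\tag{8}$$
By Hoeffding's inequality, each array fails with $P_0$-probability at most $\exp(-cN|\mathcal D|/L^2)$. Thus $P_0(\mathcal T)\to1$.

Under $P_\vartheta$, condition on $x$ and $f$. The $\xi_{a,t}$ are independent normal with variances $\sigma_{a,t}^2$ and means $\alpha_{a,t}+d_{a,t}x_t+(\Lambda f_t)_a$. Freeze $\alpha$ and $d$ at the start of each window. This gives a matrix of rank at most $r+2$ on each window. For pairs that do not move, its entries are within $\varepsilon(1+|x_t|)$ of the means.

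Use the signs of this matrix in (8). When $\sum_{\mathcal D}|x_t|\le|\mathcal D|$, Lemma A.3 shows that the sum has conditional mean at least $\sum\chi(\sigma_{a,t}^2)-o(N|\mathcal D|)$. If $\sum\chi(\sigma_{a,t}^2)>\zeta N|\mathcal D|$, Hoeffding's inequality gives $P_\vartheta(\mathcal T)\le\exp(-c\zeta^2N|\mathcal D|)$. Since $\Delta=o(N|\mathcal D|)$, Lemma A.1 excludes these $\vartheta$.

The posterior of $v$ depends only on $x$. By Section A.2, its marginal likelihood ratio is at least $T^{-C}$ with probability tending to one. The event $\sum_{\mathcal D}g_0(x_t)\le\varepsilon|\mathcal D|$ has $P_0$-probability tending to one. If $\sum_{\mathcal D}\chi(v_t)>\zeta|\mathcal D|$, its probability given $v$ is at most $\exp(-c\zeta^2|\mathcal D|)$. The argument of Lemma A.1 finishes the proof. $\square$

### A.5 Proof of Proposition 4

Use Lemma A.4 with $w=\lceil\ell L^3\rceil$. Let $J_a$ count the intervals $U_j$ that contain a loud date for asset $a$. Then $\sum_jn_j\le\sum_aJ_a+J'$.

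**The price of locating an episode.** We average over schedules, as in lower bounds for universal coding [16]. Fix $h$, and draw the $s_j$ independently and uniformly. A block can meet $U_j$ for at most one $j$, and does so with probability at most $12\bar w/G$. Hence
$$E_sH^{J_a}\le\exp(12H\bar wm_a/G)\le\exp(m_a/L^4).$$
Call a schedule *typical* if $\int H^{J_a}e^{-m_a/L^4}d\Pi\le T$. This integral does not depend on $a$. By Markov's inequality, at most a proportion $1/T$ of schedules is not typical. For a typical schedule, independence across assets gives
$$\int H^{\sum_aJ_a}\,e^{-\sum_am_a/L^4}\,d\Pi\le T^N.\tag{9}$$

**The price of returning to the old level.** Let $I_j^-$ and $I_j^+$ be the first and last $\lfloor G/4\rfloor$ dates of period $j$. They lie on either side of $U_j$. Put $\mathcal O=\bigcap_j\mathcal O(I_j^-)\cap\mathcal O(I_j^+)$.

Select one loud increment for each pair counted by $\sum_aJ_a$. The count $J'$ depends only on $h$ and unselected increments. Also $e^\lambda\le T^2$ and $2L^3\sqrt{w/\lfloor G/4\rfloor}\le H^{-1/2}$. Parts (b) and (c) of Lemma A.4 give
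$$E_\Pi\big[e^{\lambda\sum_jn_j}P_\vartheta(\mathcal O)\mid h\big]\le2H^{\frac32\sum_aJ_a}H^{-\frac12\sum_aJ_a}=2H^{\sum_aJ_a}.\tag{10}$$

The events $\mathcal O,\mathcal T_1,\dots,\mathcal T_k$ involve disjoint dates. Their intersection $\mathcal T$ therefore has $P_\vartheta(\mathcal T)=P_\vartheta(\mathcal O)e^{-\sum_jK_j}$. By (9) and (10), Lemma A.1 applies to
$$F=\sum_j(\lambda n_j+K_j)-L^{-4}\sum_am_a-NL-\log2 .$$
Together with Lemma A.4(d), this gives, a posteriori,
$$\sum_j(\lambda n_j+K_j)\le\Delta+7\Delta/L^4+3NL=\Delta+o(k\ell).\qquad\square$$

### A.6 Proof of Proposition 5

Since $\ell=O(\ell_*)$, assumption (A2) gives
$$\lambda\ge(\tfrac32-o(1))\log(G/N),\qquad 1+\ell/N=o(\lambda).\tag{11}$$

Let $\Xi$ be the $N\times\ell$ matrix with columns $\xi_t$, $t\in\mathcal E_j$, and let $u_0=\delta/|\delta|$. Sums below are over $\mathcal E_j$. Define $\mathcal T_j$ by requiring $\mathcal N_t$ on every date of the episode, and
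$$\sum x_t^2\ge(1-\varepsilon)\ell,\quad \max_\iota\sum g_\iota(x_t)\le\varepsilon\ell,\quad |\Xi^\top u_0|^2\le(1+\varepsilon)\ell,\quad \|\Xi\|^2\le8(N+\ell).$$
Each displayed condition fails with $P_0$-probability at most $Ce^{-c\varepsilon^2\ell}$, so $P_0(\bigcap_j\mathcal T_j)\to1$. Lemma A.2 gives $K_j\ge\frac15B_j\log N$.

Now suppose that $n_j\le(1-\kappa)N$ and that the episode is anchored at $t_0$. Constants may depend on $\kappa$. Write $S=S_j$ and $\nu=n_j/N$. Since $t_0$ is not bad, $|\beta_{t_0}-b|\le\varepsilon\sqrt N$. Hence, for $t\in\mathcal E_j$,
$$|(d_t+\delta)_S|=|(\beta_t-b)_S|\le2\varepsilon\sqrt N,\qquad |(\alpha_t-\alpha_{t_0})_S|\le\varepsilon\sqrt N.\tag{12}$$

Let $u=\delta_S/|\delta_S|$, extended by zeros, and let $M_t=u^\top d_t$. By (A1) and (12),
$$|u-u_0|^2\le C\nu,\qquad M_t=-|\delta_S|+O(\varepsilon\sqrt N),\qquad \log|M_t|\ge\log|\delta|-C(\nu+\varepsilon).$$
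On $\mathcal T_j$, the vector $y=\Xi^\top u$ satisfies $|y|^2\le8(N+\ell)$. It also satisfies $|y|\le\varrho\sqrt\ell$, where
$$\varrho=1+\varepsilon+C\sqrt{\nu(1+N/\ell)} .$$

**A change of variables.** Given the errors $e_t$, change variables from $x$ to $y$ through
$$x_t=(y_t-u^\top\alpha_t-u^\top e_t)/M_t .$$
For fixed $y$, let $Q_y$ be the law of $(x,\xi)$ defined by this formula and (4), with independent $e_t\sim N(0,\Omega_t)$.

On $\mathcal T_j$, the density of $x$ is at most $(2\pi)^{-\ell/2}e^{-(1-\varepsilon)\ell/2}$. The ball of radius $\varrho\sqrt\ell$ has volume at most $(2\pi e)^{\ell/2}\varrho^\ell$. Therefore
$$P_\vartheta(\mathcal T_j)\le e^{\varepsilon\ell/2}\varrho^\ell\prod_t|M_t|^{-1}\sup_{|y|^2\le8(N+\ell)}Q_y(\mathcal T_j).$$
By (11), $\ell\nu=o(\lambda n_j)$ and
$$\ell\log\varrho\le\varepsilon\ell+C\sqrt{\ell\,n_j(1+\ell/N)}=o(\ell+\lambda n_j).$$
This proves the bound without the indicator term. It remains to show that $Q_y(\mathcal T_j)\le e^{-c_\zeta\ell}$ for an irregular episode.

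**Irregular episodes.** Put $q_t=u^\top\Omega_tu/M_t^2$ and $P_t=I-d_tu^\top/M_t$. Under $Q_y$, dates are independent, $x_t$ is normal with variance $q_t$, and $\xi_t$ is normal with covariance $P_t\Omega_tP_t^\top$.

Suppose that a date satisfies both
$$\|P_t\Omega_tP_t^\top\|\le\varepsilon^2N\qquad\text{and}\qquad|q_t-1|\le\zeta/(2B_0^2).\tag{13}$$
The identity $e_t=P_te_t+d_t(u^\top e_t)/M_t$ and (12) give $\|(\Omega_t-q_t\delta\delta^\top)_S\|=O(\varepsilon N)$. Hence $\|(\Omega_t-\delta\delta^\top)_S\|\le\zeta N$. In an irregular episode, one of the two conditions in (13) must therefore fail on at least $\zeta\ell/2$ dates.

If it is the first, Lemma A.2 gives $Q_y(\mathcal T_j)\le N^{-\zeta\ell/10}$.

If it is the second, put $m'=u^\top\alpha_{t_0}/|\delta_S|$ and $\iota=\mathrm{sign}(m')$. By (12) and $|\alpha_{t_0}|\le10\sqrt N$, the mean of $x_t$ differs from $m'$ by at most $C(\varepsilon+|y_t|/\sqrt N)$. These differences sum to at most
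$$C\varepsilon\ell+C\sqrt{\ell+\ell^2/N}=o(\ell).$$
By Lemma A.3, $\sum g_\iota(x_t)$ has mean at least $\sum\chi(q_t)-o(\ell)\ge c'_\zeta\ell$. Hoeffding's inequality gives the required bound. $\square$

### A.7 Proof of Theorem 6

**A reduction.** Let $A_t=\Sigma_t-\mathrm{diag}(\sigma^2_{a,t})$. Suppose that the matrix $E=(A_t-\Sigma^*+I)_S$ has $\|E\|\le\zeta N$. Its rank is at most $r+3$, so its matrix absolute value $E_+=(E^2)^{1/2}$ has trace at most $(r+3)\zeta N$. Delete the at most $(r+3)\sqrt\zeta N$ assets with $(E_+)_{aa}>\sqrt\zeta$. The remaining entries satisfy
$$|E_{aa'}|\le\{(E_+)_{aa}(E_+)_{a'a'}\}^{1/2}\le\sqrt\zeta .$$
In view of Proposition 3, it is thus enough to prove such an operator norm bound, for arbitrarily small $\zeta$, on almost all dates and with $S$ containing almost all assets.

On a date that is not bad,
$$\|A_t-\beta_t^0\beta_t^{0\top}\|\le C(\varepsilon+|v_t-1|)N .$$
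So the posterior converges to the true covariance on $\mathcal D$ whenever the proportion of bad dates in $\mathcal D$ tends to zero.

**Calm dates and part 2.** Propositions 1(a) and 2 bound the number of bad dates by $CNkL/\log N$. By (A2), this is both $o(T)$ and $O(k\ell_*)$. Both claims follow.

In the remaining parts we use a budget $\Delta=O(k\ell L)$. By Proposition 2, at most $12\Delta/(\ell L^3)=O(k/L^2)$ episodes are not anchored. Their terms in Proposition 4 are nonnegative. Omitting them from a lower bound of $O(\ell L)$ per episode loses only $o(k\ell)$. Let $\sum'$ denote a sum over anchored episodes.

**Part 1.** By (A1), $\log|\delta|=\frac12\log N+O(1)$. With (11), this gives $\ell\log|\delta|\le(1-\rho+o(1))\lambda N$. Take $\kappa=\rho/4$. If $n_j>(1-\kappa)N$, then
$$\lambda n_j\ge(1-\kappa)^2\lambda N+\kappa\lambda n_j\ge\ell\log|\delta|+\kappa\lambda n_j .$$
For the other anchored episodes, use Proposition 5. Insert both bounds into Proposition 4 with the budget $\Delta_1$. The terms $k\ell\log|\delta|$ cancel, leaving, a posteriori,
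$$\kappa\lambda\sum\nolimits'n_j+c_\zeta\ell\sum\nolimits'\mathbf 1\{j\text{ is }\zeta\text{-irregular},\ n_j\le(1-\kappa)N\}=o(k\ell).$$

Since $\ell=o(\lambda N)$, we obtain $\sum_jn_j=o(Nk)$. Moreover, all but $o(k)$ episodes are anchored, have $n_j\le\zeta N$, and are not $\zeta$-irregular. On at least $(1-\zeta)\ell$ dates of each such episode, (12) gives
$$\|(v_t\beta_t\beta_t^\top+\Omega_t-bb^\top-\delta\delta^\top)_{S_j}\|\le C(\zeta+|v_t-1|)N .$$
Restrict further to the assets with $\sigma_{a,t}^2\le2$. Removing the idiosyncratic diagonal then changes the norm by at most two. Proposition 3 and the reduction prove convergence to $\Sigma^\dagger$.

**Part 3.** By part 2 and passage to subsequences, we may assume $\ell=O(\ell_*)$. Then
$$\Delta_2=(1+o(1))\lambda Nk,\qquad \ell\log|\delta|\ge(1+\rho-o(1))\lambda N .$$
Fix $\kappa\in(0,1)$. For an anchored episode with $n_j\le(1-\kappa)N$, Proposition 5 gives $\lambda n_j+K_j\ge\lambda N+c\,\ell\log N$, where $c$ depends only on $\rho$. For an episode with $n_j>(1-\kappa)N$, it gives $\lambda n_j+K_j\ge(1-\kappa)\lambda N+\frac15B_j\log N$. Every anchored episode therefore satisfies
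$$\lambda n_j+K_j\ge(1-\kappa)\lambda N+cB_j\log N,$$
with $c$ independent of $\kappa$. Proposition 4 with the budget $\Delta_2$ yields
$$c\log N\sum\nolimits'B_j\le(\kappa+o(1))\lambda Nk+o(k\ell)\le(\kappa+o(1))\,k\ell\log N .$$
Since $\kappa$ is arbitrary, the proportion of bad dates in $\mathcal E$ tends to zero. $\square$

### A.8 Proof of Theorem 7

Take $\beta_t$ near $b$, the first column of $\Lambda$ near $\delta$, and $\gamma_{1,t}$ near $\mathbf 1\{t\in\mathcal E\}$. Take $\alpha$, the other columns, the other coordinates of $\gamma$ and all error log-volatilities except $\tilde h_1$ near zero.

Also require $\tilde h_{1,t}\le-5L$ for all $t$. This event has mass at least $T^{-C}$. To see this, restrict $1-\psi$ to $[T^{-4},2T^{-4}]$, $\tilde\sigma$ to $[T^{-1},2T^{-1}]$, and the initial value to $[-7L,-6L]$. The path then stays within one of its initial value with probability at least $\frac12$.

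By Section A.2, $\Delta=C(N+k)L$ is a budget. Proposition 2 holds unchanged with $d_t=\beta_t+\Lambda\gamma_t-\beta_t^0$. By (A2) and (A3), there are $o(k\ell)$ bad dates a posteriori.

Lemma A.4 holds after conditioning also on $\Lambda$ and $\gamma$. In the proof of Proposition 3, replace $f_t$ by $f_t+\gamma_tx_t$ and freeze only $\alpha_t$ and $\beta_t-\beta_t^0$. The rank remains at most $r+2$, so that proposition holds as well. The reduction in Section A.7 completes the proof. $\square$
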